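\documentclass[a4paper]{llncs}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Sharp Copula Criterion for the Ergodicity of $(1,\lambda)$-ES Linear Optimization with Positively Dependent Power-Law Movements of Infinite Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\section{Basic Setting}

\begin{definition}
Fix an integer $\lambda\ge2$, a vector $n=(n_1,n_2)$ with $n_1,n_2>0$, and a point $X_0\in\R^2$ with $n^\top X_0<0$. Let the \emph{movements} $M_t^{i,j}$, $i=1\dots\lambda$, $j,t\in\mathbb N$, be i.i.d., and let their distribution $H$ have a continuous strictly positive density $h$ on $\R^2$. Generation $t$ consists of two steps.
\begin{enumerate}
\item[(i)] For each $i$, keep the first $M_t^{i,j}$ with $n^\top(X_{t-1}+M_t^{i,j})<0$.
\item[(ii)] Among the $\lambda$ kept movements, let $(A_t,B_t)$ be the one with the largest first component, and put $X_t=X_{t-1}+(A_t,B_t)$.
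\end{enumerate}
The first component $[X_t]_1$ is the \emph{fitness}, and $D_t=-n^\top X_t$ is the \emph{distance chain}, a Markov chain on $\R_+=(0,\infty)$. It is called \emph{ergodic} if it is aperiodic and positive Harris recurrent. In that case $\pi$ denotes its invariant probability, and
\begin{gather}
\rho_t(\delta)=\sup_{E\in\mathcal B(\R_+)}|P(D_t\in E\mid D_0=\delta)-\pi(E)|.
\end{gather}
\end{definition}

This is the constant step-size model of Hole\v na and Chotard \cite{HC}, indexed as in \cite{CH}. The step size has been scaled to 1, and coordinates that affect neither fitness nor feasibility have been dropped. Below, $\lesssim$ means $\le$ up to a constant factor, and $\asymp$ means that both $\lesssim$ and $\gtrsim$ hold. These relations refer to large $x,z,s,t$ or to small $v$. Constants may depend on $H,n,\lambda$ and, in estimates of $\rho_t(\delta)$, on $\delta$.

\begin{definition}\label{dclass}
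Let $H_1,H_2$ be the marginal distribution functions of $H$, let $C$ be its copula, and let $0<\alpha\le1$. We write $H\in\mathcal H_\alpha$ if
\begin{enumerate}
\item[(i)] $H_k(-x)\asymp1-H_k(x)\asymp x^{-\alpha}$ for $k=1,2$,
\item[(ii)] $C$ is stochastically increasing, i.e., $u\mapsto C(u,v)$ is concave for every $v$.
\end{enumerate}
With the copula and with the tail index, respectively, we associate the functions
\begin{gather}\label{eK}
K(v)=\lambda\int_0^1u^{\lambda-1}\,\partial_1C(u,v)\,du,\qquad
g(s)=\begin{cases}1/s&\text{if }\alpha<1,\\ 1/(s\ln s)&\text{if }\alpha=1.\end{cases}
\end{gather}
\end{definition}

For Gaussian movements, geometric ergodicity was proved in \cite{CAH}. In \cite{HC} it was extended to movements for which $n^\top M_t^{i,j}$ has an exponential moment and a drift condition holds. The later version \cite{CH} obtains ergodicity from a first moment, which is the weakest moment assumption we know of in the literature on this chain. Both versions propose Archimedean copulas for constructing $H$, but use them only to check that $h$ is continuous and positive. Indeed, for integrable centred marginals, (ii) makes the drift condition automatic.

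In $\mathcal H_\alpha$, the first moment is infinite. This class contains the independent Cauchy movements of \cite{YL,dN}, as well as every completely monotone Archimedean copula combined with symmetric $\alpha$-stable marginals. We show that within it, the copula decides how much of the above theory survives. For $H\in\mathcal H_\alpha$ with $\alpha<1$, the results are as follows.
\begin{itemize}
\item The chain is ergodic if and only if $\int^\infty K(1/s)\,ds<\infty$. If $K$ is also regularly varying, the tail of this integral is the exact order of $\rho_t(\delta)$. Neither the test nor the order depends on the marginals or on $n$.
\item For the Gumbel copulas, the example of \cite{HC}, ergodicity holds exactly when the parameter $\vartheta$ exceeds 2, and then $\rho_t(\delta)\asymp(\ln t)^{2-\vartheta}$.
\item No copula satisfying (ii) gives $\rho_t(\delta)=o(t^{1-\lambda})$. Clayton copulas with parameter above $\lambda-1$ attain the order $t^{1-\lambda}$.
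\item Ergodicity is equivalent to the fitness being $o(t^{1/\alpha})$ almost surely, so it always costs speed. If $\alpha\lambda<1$, then for the Clayton copulas just mentioned the fitness does not even tend to $+\infty$.
\end{itemize}
The first three results are also proved for $\alpha=1$, with logarithmic changes that move the Gumbel threshold to $\vartheta=1$.

Put $L_\delta=\{x\in\R^2:n^\top x<\delta\}$ and $F_\delta(a)=H(L_\delta\cap\{[x]_1\le a\})$. By \cite[Lemma~1]{CH}, the movement selected at distance $\delta$ has the density
\begin{gather}\label{edens}
h^\star_\delta(x)=\frac{\lambda h(x)\mathbb I_{L_\delta}(x)F_\delta([x]_1)^{\lambda-1}}{H(L_\delta)^\lambda}.
\end{gather}
Without the constraint, its density would be $h^\star_\infty(x)=\lambda h(x)H_1([x]_1)^{\lambda-1}$. We write $P_\delta,\E_\delta$ for the chain started at $\delta$, and abbreviate $(A,B)=(A_1,B_1)$ and $Z=n_1A+n_2B$, so that $D_1=\delta-Z$. Under $P_\infty$, the pair $(A,B)$ has the density $h^\star_\infty$. The meaning of $K$ is then seen from
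\begin{gather}\label{emarg}
P_\infty(A\le x)=H_1(x)^\lambda,\qquad P_\infty(B\le x)=K(H_2(x)).
\end{gather}

Distances will be measured on the scale
\begin{gather}
W(x)=x^\alpha\ \text{ if }\alpha<1,\qquad W(x)=\int_0^x\frac{dy}{\ln(e+y)}\ \text{ if }\alpha=1.
\end{gather}
The function $W$ is increasing and concave with $W(0)=0$, hence subadditive. With $m(x)=\int_1^xy^{-\alpha}dy$,
\begin{gather}\label{eW}
W'(x)\asymp W(x)/x\asymp1/m(x)\to0,\qquad W^{-1}(s)^{-\alpha}\asymp g(s).
\end{gather}
Finally, write $x^\pm=\max\{\pm x,0\}$, and for $s\ge0$ put
\begin{gather*}
W_s=\max\{W,s\},\qquad J_s=W_s(D_1)-W_s(D_0),\qquad \xi=W(Z^-),\\
G(s)=P_\infty(\xi>s),\qquad R(s)=\int_s^\infty G(u)\,du=\E_\infty(\xi-s)^+.
\end{gather*}
The value of $\xi$ in generation $t$ is denoted $\xi_t$. Monotonicity and subadditivity give
\begin{gather}\label{eJ}
J_s^\pm\le J_0^\pm,\qquad J_0^+\le\xi\le W(D_1).
\end{gather}

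\begin{proposition}\label{p1}
For $H\in\mathcal H_\alpha$, there are constants $c,c_0,c_1,c_2\in(0,\infty)$ with the following properties.
\begin{enumerate}
\item On $L_\delta$, the ratio $h^\star_\delta/h^\star_\infty$ lies in $[1/c_0,c_0]$ for all $\delta>0$, and it is $1+O(\delta^{-\alpha})$ uniformly as $\delta\to\infty$.
\item The chain is Lebesgue-irreducible and aperiodic, every interval $(0,\beta]$ is small for the one-step kernel, and $\limsup_tD_t=\infty$ a.s.
\item $v^\lambda\le K(v)\le v$, and
\begin{gather}
P_\infty(Z>x)\asymp x^{-\alpha},\qquad \E_\infty[Z;0<Z<x]\asymp m(x),\label{ein}\\
P_\infty(Z<-x)\lesssim K(cx^{-\alpha}),\qquad K(g(cs))\lesssim G(s)\lesssim K(g(s/c)).\label{eout}
\end{gather}
\item $\E_\delta J_0^-\le c_2$ for all $\delta$. If $s$ is large and $W(\delta)>2s$, then $\E_\delta J_s^-\ge c_1$.
\item If $r\ge1$ and $\E_\infty\xi^r<\infty$, then
\begin{gather}
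\epsilon_r(s):=\sup_{\delta>0}\E_\delta[J_s^+(1+\xi)^{r-1}]\to0\quad\text{as }s\to\infty.
\end{gather}
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item Concavity of $C(\cdot,v)$ gives $C(u,v)\ge uv$. Let $p_\delta=H_1(\frac\delta{3n_1})H_2(\frac\delta{3n_2})$. The set on which $[x]_1\le\min\{a,\frac\delta{3n_1}\}$ and $[x]_2\le\frac\delta{3n_2}$ lies in $L_\delta$. Therefore
\begin{gather}\label{eF}
p_\delta H_1(a)\le F_\delta(a)\le H_1(a),\qquad p_\delta\le H(L_\delta)\le1.
\end{gather}
By (\ref{edens}), the ratio lies between $p_\delta^\lambda$ and $p_\delta^{-\lambda}$. It remains to note that $p_\delta\ge H_1(0)H_2(0)>0$ and $1-p_\delta=O(\delta^{-\alpha})$.

\item Since $h^\star_\infty$ is continuous and positive, the $P_\infty$-density of $Z$ is bounded away from zero on compact sets. By part~1, the transition density from $\delta\in(0,\beta]$ to $y\in(0,\beta+1]$ has a positive lower bound, for every $\beta$. This gives irreducibility, aperiodicity and smallness. It also shows that $(0,\beta]$ is left with a probability bounded below at each visit.

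\item The function $\partial_1C(\cdot,v)$ is nonincreasing, takes values in $[0,1]$ and has integral $v$. Among such functions, the integral in (\ref{eK}) is smallest for $\mathbb I_{[0,v]}$ and largest for the constant $v$. Thus $v^\lambda\le K(v)\le v$.

The bound $P_\infty(Z>x)\lesssim x^{-\alpha}$ follows from $h^\star_\infty\le\lambda h$. Considering the event $\{A>x/n_1,\ B>0\}$ and using $C(u,v)\ge uv$, we get
\[
P_\infty(Z>x)\ge\lambda H_1(0)^{\lambda-1}(1-H_1(x/n_1))(1-H_2(0))\gtrsim x^{-\alpha}.
\]
Next, $\E_\infty[Z;0<Z<x]=\int_0^xP_\infty(y<Z<x)\,dy$. The integrand is at most $P_\infty(Z>y)$. For a small fixed $\varepsilon>0$ and large $x$, it is at least half of that when $y\le\varepsilon x$. As $m(\varepsilon x)\asymp m(x)$, (\ref{ein}) follows.

By (\ref{emarg}) and $v^\lambda\le K(v)$,
\[
P_\infty(Z<-x)\le K(H_1(-\tfrac x{2n_1}))+K(H_2(-\tfrac x{2n_2})).
\]
Conversely, let $u_0=H_1(0)$ and $v=H_2(-x/n_2)$. Then
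\[
P_\infty(Z<-x)\ge\lambda\int_0^{u_0}u^{\lambda-1}\partial_1C(u,v)\,du\ge u_0^\lambda K(v),
\]
where the last step substitutes $u=u_0w$ and uses $\partial_1C(u_0w,v)\ge\partial_1C(w,v)$. Taking $x=W^{-1}(s)$ and using (\ref{eW}) gives (\ref{eout}) for a large enough $c$.

\item For $0<z<\delta$, concavity yields
\[
zW'(\delta)\le W(\delta)-W(\delta-z)\le zW(\delta)/\delta.
\]
Hence $\E_\delta J_0^-\asymp1$ as $\delta\to\infty$, by part~1, (\ref{eW}) and (\ref{ein}). For bounded $\delta$, use $J_0^-\le W(\delta)$. If $W(\delta)>2s$, then $J_s^-=\min\{J_0^-,W(\delta)-s\}\ge J_0^-/2$.

\item Let $\delta_s=W^{-1}(s/2)$. By (\ref{eJ}) and concavity,
\begin{gather}\label{eup}
J_s^+\le\begin{cases}(\xi-s/2)^+&\text{if }\delta\le\delta_s,\\ W(\delta_s+Z^-)-W(\delta_s)&\text{if }\delta>\delta_s.\end{cases}
\end{gather}
Both bounds are free of $\delta$, are at most $\xi$, and tend to 0 pointwise as $s\to\infty$. Apply part~1 and dominated convergence under $P_\infty$. \qed
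\end{enumerate}
\end{proof}

\section{Markov Chain Properties if the Mean Is Infinite}

Proposition~\ref{p2} is the infinite-mean counterpart of Proposition~2 in \cite{HC} and in \cite{CH}. The scale $W(x)\asymp x/m(x)$ comes from Erickson's test \cite{Er} for sums of i.i.d.\ variables with undefined mean. Lyapunov methods for other heavy-tailed chains are developed in \cite{HMMW,MPW,GMPW}. The coupling estimate in the proof is of a standard kind \cite{JR,AFV}, and the splitting of a sum into blocks is due to Hoffmann-J\o rgensen \cite{HJ}.

We use two parts of Karamata's theorem \cite[Section~1.5]{BGT}. Let $f$ be locally bounded and regularly varying with index $p$. If $f$ is integrable, then $\int_t^\infty f$ is regularly varying with index $p+1$. If $p>-1$, then $\int_0^tf\asymp tf(t)$. We also need three drift criteria.

\begin{theorem}\label{tdrift}
{\rm(\cite[Theorems~11.3.4 and~9.1.8]{MT}, \cite[Lemma~3.2]{GMPW})} Consider a chain with the properties in Proposition~\ref{p1}.2. Let $f\ge0$ be measurable, let $\Delta f(\delta)=\E_\delta f(D_1)-f(\delta)$, and let $f$ and $\Delta f$ be bounded on bounded sets.
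\begin{enumerate}
\item If $\limsup_{\delta\to\infty}\Delta f(\delta)<0$, the chain is ergodic.
\item If $f(\delta)\to\infty$ and $\Delta f(\delta)\le0$ for large $\delta$, the chain is Harris recurrent.
\item If $f$ is positive and decreases to $0$, and $\Delta f(\delta)\le0$ for large $\delta$, then $D_t\to\infty$ a.s.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{p2}
Let $H\in\mathcal H_\alpha$ with $0<\alpha\le1$, and let $\delta>0$.
\begin{enumerate}
\item The distance chain is ergodic if
\begin{gather}\label{etest}
\int_2^\infty K(g(s))\,ds<\infty.
\end{gather}
Otherwise, it has no invariant probability.
\item If (\ref{etest}) holds and $K(v)\asymp v^\kappa\ell(1/v)$ for some $\kappa$ and a slowly varying $\ell$, then
\begin{gather}\label{erate}
\rho_t(\delta)\asymp\pi(W>t)\asymp\int_t^\infty K(g(s))\,ds.
\end{gather}
\item Whenever (\ref{etest}) holds, with no regularity assumed of $K$,
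\begin{gather}\label{elow}
\limsup_{t\to\infty}\frac{\rho_t(\delta)}{t\,g(t)^\lambda}>0.
\end{gather}
In particular, the chain is never geometrically ergodic.
\item If $K(v)=o(v)$ as $v\to0$, the chain is Harris recurrent.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item By (\ref{eout}), condition (\ref{etest}) is equivalent to $\E_\infty\xi<\infty$. Suppose it holds, and fix a large $s$. Parts~4 and~5 of Proposition~\ref{p1} give $\Delta W_s\le\epsilon_1(s)-c_1<0$ on $\{W>2s\}$, so Theorem~\ref{tdrift}.1 applies.

Conversely, let $\pi$ be an invariant probability and put $T(s)=\pi(W>s)$. Under $P_\pi$, the variables $W_s(D_0)$ and $W_s(D_1)$ have the same law. Every level is therefore crossed upwards and downwards with the same probability. Integration over the levels gives
\begin{gather}\label{eflux}
\E_\pi J_s^+=\E_\pi J_s^-.
\end{gather}
If $W(D_0)\le s$, then $J_s^-=0$ and $J_s^+\ge(\xi-s)^+$. So the left side is at least $(1-T(s))R(s)/c_0$, and the right side is at most $c_2T(s)$. Since $T(s)\to0$,
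\begin{gather}\label{eTlow}
R(s)\lesssim T(s).
\end{gather}
In particular $R(s)$ is finite, i.e., $\E_\infty\xi<\infty$.

\item By (\ref{eout}), $G(s)\asymp K(g(s))$. Thus $G$ and $R$ are comparable to regularly varying functions with indices $-\kappa$ and $1-\kappa$, and we have to prove that $\rho_t(\delta)\asymp T(t)\asymp R(t)$.

\emph{The invariant distribution.} For large $s$, the right side of (\ref{eflux}) is at least $c_1T(2s)$. Split the left side according to whether $W(D_0)\le s/2$. By (\ref{eup}),
\[
c_1T(2s)\le c_0R(s/2)+\epsilon_1(s)T(s/2).
\]
Since $R(s/2)\lesssim R(2s)$ and $\epsilon_1(s)\to0$, we get for large $s$
\[
\frac{T(2s)}{R(2s)}\le O(1)+\frac12\,\frac{T(s/2)}{R(s/2)}.
\]
The ratio $T/R$ is bounded on compact intervals, so by iteration it is bounded. Together with (\ref{eTlow}), this gives $T\asymp R$.

\emph{The upper bound on $\rho_t$.} Let $r=1$ if $\kappa<2$, and $r=\kappa-\frac12$ otherwise. Then $r>\kappa-1$ and $\E_\infty\xi^r<\infty$. Put $a=c_1/(4r)$, fix a large $s\ge1$ with $\epsilon_r(s)\le a$, and let $I=\{W\le2s\}$.

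Run two copies $D_t,D'_t$ from $\delta,\delta'$, coupling each pair of transitions maximally. Let $\tau$ be their meeting time, and let $0\le\tau_1<\tau_2<\dots$ be the times at which both copies lie in $I$. For $y\ge W_s(D_0)+a$, the mean value theorem and (\ref{eJ}) give
\[
(y+J_s)^r-(y-a)^r\le y^{r-1}\bigl(ra+rJ_s^+(1+\xi)^{r-1}-J_s^-\bigr).
\]
Apply this to the increment of each summand of
\[
N_t=(W_s(D_t)+at)^r+(W_s(D'_t)+at)^r.
\]
Before time $\tau_1$, the copy with the larger value of $y$ is outside $I$. For that $y$, the conditional mean of $N_{t+1}-N_t$ is at most $y^{r-1}(4ra-c_1)=0$. Optional stopping yields
\[
a^r\E\tau_1^r\le W_s(\delta)^r+W_s(\delta')^r.
\]
One step from $I$ leads to $W_s\le2s+\xi$. Hence the conditional $r$-th moments of $\tau_{j+1}-\tau_j$, given the past at $\tau_j$, are bounded by a constant. As $I$ is small, $P(\tau>\tau_j)$ decreases geometrically in $j$, uniformly in $\delta,\delta'$. Minkowski's inequality applied to
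\[
\tau\le\tau_1+\sum_{j\ge1}(\tau_{j+1}-\tau_j)\mathbb I_{\{\tau>\tau_j\}}
\]
now shows that $\E\tau^r\lesssim W_s(\delta)^r+W_s(\delta')^r$. We use the coupling inequality and Markov's inequality, and then integrate over $\delta'$:
\[
\rho_t(\delta)\lesssim t^{-r}+\int\min\Bigl\{1,\frac{W^r}{t^r}\Bigr\}d\pi
=t^{-r}\Bigl(1+\int_0^tru^{r-1}T(u)\,du\Bigr)\lesssim R(t).
\]
The last step is Karamata's theorem, which applies because $r>\kappa-1$.

\emph{The lower bound on $\rho_t$.} Up to and including (\ref{egood}), only (\ref{etest}) will be used. Let $S_t=\xi_1+\dots+\xi_t$ and
\[
Q(s)=\E_\infty\min\{\xi/s,1\}^2=\frac2{s^2}\int_0^suG(u)\,du\ge G(s).
\]
Assume $2c_0t\,\E_\infty\xi\le s$. If $S_t>s$, then $\sum_{k\le t}\min\{\xi_k,s\}\ge s$, whereas the conditional means of these summands add up to at most $s/2$. Chebyshev's inequality for the centred sum gives $P(S_t>s)\le4c_0tQ(s)$, from every initial state.

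Cut the sequence $(\xi_k)$ into consecutive blocks, closing a block as soon as its sum exceeds $s$. Let $q\in\mathbb N$. If $S_t>2qs$ and $\xi_1,\dots,\xi_t\le s$, then at least $q$ blocks are closed by time $t$. Moreover, $W(D_t)\le W(\delta)+S_t$. For $s\ge W(\delta)$, the strong Markov property thus yields
\begin{gather}\label{eLD}
P_\delta(W(D_t)>3qs)\le c_0tG(s)+(4c_0tQ(s))^q.
\end{gather}
Let $s$ range over an unbounded set on which one of the following holds:
\begin{enumerate}
\item[(I)] $q=1$ and $Q(s)\lesssim G(4s)$;
\item[(II)] $q=2\lambda$, $Q(s)\lesssim s^{-3/2}$ and $G(s)\lesssim G(4qs)$.
\end{enumerate}
For $t\le\varepsilon s$, the right side of (\ref{eLD}) is then at most $(O(\varepsilon)+o(1))\,sG(4qs)$. In case (II), this is because its last term is $O(s^{-\lambda})$, while $G(4qs)\gtrsim g(s)^\lambda$ by Proposition~\ref{p1}.3. On the other hand, (\ref{eTlow}) gives $T(3qs)\gtrsim R(3qs)\ge sG(4qs)$. Hence for a small fixed $\varepsilon>0$, all large $s$ in the set and all $t\le\varepsilon s$,
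\begin{gather}\label{egood}
\rho_t(\delta)\ge T(3qs)-P_\delta(W(D_t)>3qs)\gtrsim R(3qs)\gtrsim s\,g(s)^\lambda.
\end{gather}
Under the assumption on $K$, all large $s$ satisfy (I) if $\kappa<2$, by Karamata's theorem, and (II) if $\kappa\ge2$. The choice $s=t/\varepsilon$ gives $\rho_t(\delta)\gtrsim R(t)$.

\item Suppose first that the continuous function $u^{3/2}G(u)$ is unbounded. Then there are arbitrarily large $s$ for which its maximum over $[0,4s]$ is attained at $4s$. For these $s$, integration gives $Q(s)\le32G(4s)$, which is (I).

Otherwise, $Q(s)\lesssim s^{-3/2}$. The function $u^{\lambda+1}G(u)$ is unbounded because $G\gtrsim g^\lambda$. With $q=2\lambda$, there are thus arbitrarily large $s$ for which its maximum over $[0,4qs]$ is attained at $4qs$. For these $s$ we have $G(s)\le(4q)^{\lambda+1}G(4qs)$, which is (II).

In both cases, (\ref{egood}) with $t=\lfloor\varepsilon s\rfloor$ proves (\ref{elow}).

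\item Let $f(\delta)=\ln(1+\delta)$ and $x=1+\delta$. The increment of $f$ is $\Lambda=\ln(1-Z/x)$. We set $\Lambda=0$ on $\{Z\ge\delta\}$, so that it is also defined under $P_\infty$. Then
\begin{gather}\label{elog}
\E_\infty\Lambda^+=\int_0^\infty\frac{P_\infty(Z<-y)}{x+y}\,dy,\qquad
\E_\infty\Lambda^-\ge\frac{\E_\infty[Z;0<Z<\delta]}x.
\end{gather}
The second quantity is $\gtrsim m(x)/x$ by (\ref{ein}). By (\ref{eout}), $P_\infty(Z<-y)=o(y^{-\alpha})$. As $\int_1^\infty y^{-\alpha}(x+y)^{-1}dy\lesssim m(x)/x$ and $m(x)\to\infty$, the first quantity is $o(m(x)/x)$. Proposition~\ref{p1}.1 now gives $\Delta f(\delta)<0$ for large $\delta$, and Theorem~\ref{tdrift}.2 applies. \qed
\end{enumerate}
\end{proof}

\begin{example}
Condition (ii) of Definition~\ref{dclass} cannot be omitted. Let $n=(1,1)$, and let the movements be distributed as $(S+N,-S)$, with $S$ symmetric $\alpha$-stable and $N$ an independent standard Gaussian variable. Condition (i) holds. On $\{S>x,\ N>0\}$ the first component is positive, so $K(v)\gtrsim v$ and (\ref{etest}) fails. However, the heavy tails cancel in $n^\top M_t^{i,j}=N$, and $\E[N\,H_1(S+N)^{\lambda-1}]>0$. The chain is therefore geometrically ergodic by \cite[Proposition~2]{HC}.
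\end{example}

In \cite{CAH,CH}, ergodicity is a step towards proving that the fitness diverges. For $\alpha<1$, the fitness of the unconstrained strategy grows on the scale $t^{1/\alpha}$. The next proposition shows that the chain is ergodic precisely when the constraint makes the fitness negligible on that scale.

\begin{proposition}\label{p3}
Let $H\in\mathcal H_\alpha$ with $\alpha<1$. The following statements hold almost surely.
\begin{enumerate}
\item If the chain is ergodic, then $t^{-1/\alpha}[X_t]_1\to0$. If it is not ergodic, then $\limsup_tt^{-1/\alpha}[X_t]_1=+\infty$.
\item If $K(v)=v^{\kappa+o(1)}$ with $\kappa<\min\{\lambda,1/\alpha\}$, then $[X_t]_1=t^{1/(\alpha\kappa)+o(1)}\to+\infty$.
\item If $K(v)\asymp v^\lambda$ and $\alpha\lambda<1$, then $\liminf_t[X_t]_1=-\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
We start with three observations. First, since $X_t$ is feasible,
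\begin{gather}\label{esand}
[X_0]_1+\max_{k\le t}A_k^+-\sum_{k\le t}A_k^-\le[X_t]_1\le\frac{n_2}{n_1}\Bigl(|[X_0]_2|+\sum_{k\le t}B_k^-\Bigr).
\end{gather}
Second, for $0<p<1$,
\begin{gather}\label{eMZ}
\E_\infty(B^-)^p<\infty\quad\Longrightarrow\quad\sum_{k\le t}B_k^-=o(t^{1/p})\ \text{ a.s.},
\end{gather}
and likewise for $A$. This is the Marcinkiewicz--Zygmund argument. We have $\sum_k\E\min\{1,k^{-1/p}B_k^-\}\le c_0\E_\infty(B^-)^p/(1-p)$, so $\sum_kk^{-1/p}B_k^-$ converges a.s., and Kronecker's lemma applies. By (\ref{emarg}), the moment condition for $A$ holds for every $p<\alpha\lambda$.

Third, there are $L,\eta>0$ such that for all large $s$,
\begin{gather}\label{egain}
P_\delta\bigl(\max_{k\le t}A_k>s^{1/\alpha}\bigr)\ge\eta t/s\qquad\text{if }1\le t\le s\text{ and }W(\delta)\ge2Ls.
\end{gather}
To see this, consider any state $\delta'$ with $W(\delta')\ge Ls$. For all sufficiently large $L$,
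\[
P_{\delta'}(A>s^{1/\alpha})\ge\frac{P_\infty(A>s^{1/\alpha})-P_\infty(Z\ge(Ls)^{1/\alpha})}{c_0}\ge\frac{c_3}s,
\]
with $c_3>0$ independent of $L$. The probability of staying in $\{W\ge Ls\}$ for $t$ steps without such a movement is at most $(1-c_3/s)^t\le1-(1-e^{-c_3})t/s$. The probability of leaving that set within $t$ steps is at most $c_2t/(Ls)$, by Markov's inequality for the sum of the downward increments of $W(D_k)$. A large $L$ gives (\ref{egain}).
\begin{enumerate}
\item By (\ref{emarg}), condition (\ref{etest}) implies $\E_\infty(B^-)^\alpha<\infty$. The first claim follows from (\ref{esand}) and (\ref{eMZ}) with $p=\alpha$.

Now let (\ref{etest}) fail, and fix $N\ge1$. Then $\sum_tG(2LNt)=\infty$. By Proposition~\ref{p1}.1 and the conditional Borel--Cantelli lemma, $W(D_t)\ge\xi_t>2LNt$ for infinitely many $t$. At each large such $t$, the event
\[
\max_{t<k\le2t}A_k>(Nt)^{1/\alpha}
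\]
has conditional probability at least $\eta/N$, by (\ref{egain}). L\'evy's zero--one law shows that infinitely many of these events occur. Since $\sum_{k\le t}A_k^-=o(t^{1/\alpha})$, the upper limit in question is at least $(N/2)^{1/\alpha}$, and $N$ was arbitrary.

\item The upper bound follows from (\ref{esand}) and (\ref{eMZ}) with $p\uparrow\alpha\kappa$. For the lower bound, fix $\varepsilon\in(0,1)$ and let $s=\lceil t^{(1-\varepsilon)/\kappa}\rceil$. From any state, $W(D_k)$ exceeds $2Ls$ within $\lceil1/G(2Ls)\rceil$ steps with probability at least $1-e^{-1/c_0}$. After that, some $A_k$ exceeds $s^{1/\alpha}$ within $s$ steps with probability at least $\eta$.

As $G(s)=s^{-\kappa+o(1)}$ and $\kappa\ge1$, such an attempt takes at most $t^{1-\varepsilon+o(1)}$ steps. For large $t$, at least $t^{\varepsilon/2}$ attempts fit before time $t$, and the probability that all of them fail is summable in $t$. So eventually $\max_{k\le t}A_k>t^{(1-\varepsilon)/(\alpha\kappa)}$. On the other hand, $\sum_{k\le t}A_k^-=o(t^{1/p})$ for a fixed $p$ with $\alpha\kappa<p<\min\{1,\alpha\lambda\}$. Use (\ref{esand}) and let $\varepsilon\to0$.

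\item Put $p=\alpha\lambda$, and let $U_t$ be $t$ plus the right side of (\ref{esand}). Then $U_t\ge[X_t]_1$ and $U_t\uparrow\infty$. By (\ref{emarg}),
\[
P\Bigl(\sum_{k\le t}B_k^->x\Bigr)\le c_0t\,\E_\infty\min\{1,B^-/x\}\lesssim tx^{-p}.
\]
Thus $t^{-1/p}U_t$ is tight, and by Fatou's lemma its lower limit is a.s.\ finite. The sequence $U_t^{-p}$ is decreasing and is not $o(1/t)$, so $\sum_tU_t^{-p}=\infty$ a.s. By (\ref{eF}), uniformly in $\delta$,
\[
P_\delta(A\le-x)=\bigl(F_\delta(-x)/H(L_\delta)\bigr)^\lambda\gtrsim x^{-p}.
\]
The conditional Borel--Cantelli lemma gives $A_{t+1}\le-2U_t$ infinitely often. At those times, $[X_{t+1}]_1\le-U_t$. \qed
\end{enumerate}
\end{proof}

\section{Evaluation of the Criterion for Archimedean Copulas}

We now return to the copulas proposed in \cite{HC}. Let $\psi$ be a completely monotone Archimedean generator, i.e., the Laplace transform of a strictly positive random variable. Then $C_\psi(u,v)=\psi(\psi^{-1}(u)+\psi^{-1}(v))$ is a copula \cite{MN}. The first two parts of Proposition~\ref{p4} express the test (\ref{etest}) through $\psi$.

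The third part settles the product copula, for which Proposition~\ref{p2}.4 gives no information. There the chain is a discrete relative of the censored stable processes of \cite{BBC}. We treat it by the Lyapunov method that \cite{MPW} applies to walks allowed to jump across the origin.

\begin{proposition}\label{p4}
Let $C=C_\psi$ with $\psi$ completely monotone. Let $H_1,H_2$ have continuous strictly positive densities and satisfy (i) of Definition~\ref{dclass}.
\begin{enumerate}
\item $H\in\mathcal H_\alpha$, and
\begin{gather}\label{eKpsi}
K(\psi(z))=\lambda\int_0^\infty\psi(y)^{\lambda-1}|\psi'(y+z)|\,dy.
\end{gather}
\item Let $\int_0^\infty\psi^{\lambda-1}<\infty$. Then $K(\psi(z))\asymp|\psi'(z)|$. The chain is Harris recurrent if $\psi'(z)/\psi(z)\to0$, and it is ergodic if and only if
\begin{gather}\label{eL2}
\int_1^\infty\Bigl(\frac{\psi'}\psi\Bigr)^2<\infty\ \ (\alpha<1),\qquad
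\int_1^\infty\Bigl(\frac{\psi'}\psi\Bigr)^2\frac1{|\ln\psi|}<\infty\ \ (\alpha=1).
\end{gather}
\item Let $C(u,v)=uv$, and let $H_1=H_2$ be symmetric $\alpha$-stable. Then $D_t\to\infty$ a.s.\ if $\alpha<1$ and
\begin{gather}\label{ecrit}
1+\lambda\Bigl(\frac{n_1}{n_2}\Bigr)^\alpha<\frac{\Gamma(\alpha)\Gamma(1-\alpha)}{\chi_\alpha},\quad\text{where }\chi_\alpha=\int_0^1\frac{u^{-\alpha}-1}{1-u}\,du.
\end{gather}
In all other cases, including $\alpha=1$ and equality in (\ref{ecrit}), the chain is null Harris recurrent.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item At $u=\psi(y)$, $v=\psi(z)$, the density of $C_\psi$ is $\psi''(y+z)/(\psi'(y)\psi'(z))$. It is continuous and positive on $(0,1)^2$, so $h$ is continuous and positive. Further, $\partial_1C(u,v)=\psi'(y+z)/\psi'(y)$. Being a Laplace transform, $-\psi'$ is log-convex. Hence this ratio is nondecreasing in $y$, i.e., nonincreasing in $u$, which is condition (ii). The substitution $u=\psi(y)$ in (\ref{eK}) gives (\ref{eKpsi}).

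\item For $z\ge1$, log-convexity and monotonicity of $-\psi'$ give
\[
\frac{\psi'(y+1)}{\psi'(1)}\le\frac{\psi'(y+z)}{\psi'(z)}\le1.
\]
So $K(\psi(z))\asymp|\psi'(z)|$ by (\ref{eKpsi}), and the recurrence claim follows from Proposition~\ref{p2}.4. To obtain (\ref{eL2}), substitute $g(s)=\psi(z)$ in (\ref{etest}). Here $|g'|=g^2$ if $\alpha<1$, and $|g'|\asymp g^2|\ln g|$ if $\alpha=1$.

\item Since $K(v)=v$, there is no invariant probability. The stable tails satisfy $H_1(-y)=\gamma y^{-\alpha}+O(y^{-2\alpha})$ with $\gamma>0$ \cite[Section~XVII.6]{Fe}. Under $P_\infty$, the variables $A$ and $B$ are independent, with distribution functions $H_1^\lambda$ and $H_1$. Put $a_+=\gamma(\lambda n_1^\alpha+n_2^\alpha)$ and $a_-=\gamma n_2^\alpha$. Then, as $y\to\infty$,
\begin{gather}\label{etails}
P_\infty(\pm Z>y)=a_\pm y^{-\alpha}+O(y^{-3\alpha/2}).
\end{gather}
Indeed, the events $|n_2B|\le\sqrt y$ and $|n_1A|\le\sqrt y$ contribute the tail of $n_1A$ and of $n_2B$, respectively, up to the stated error. Outside these events, $|Z|>y$ requires one summand to exceed $y/2$ and the other $\sqrt y$ in absolute value. That has probability $O(y^{-3\alpha/2})$.

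Let $x=1+\delta$ and $\Lambda$ be as in (\ref{elog}). For $\alpha=1$, (\ref{elog}), (\ref{etails}) and Proposition~\ref{p1}.1 give $\E_\delta\Lambda\le(a_--a_++o(1))\,x^{-1}\ln x$. This is negative for large $\delta$, so Theorem~\ref{tdrift}.2 applies.

Now let $\alpha<1$, and fix $\beta$ with $\alpha<\beta<\min\{1,3\alpha/2\}$. The error in (\ref{etails}) is $O(y^{-\beta})$ for all $y>0$. Therefore
\begin{align}
\E_\infty\Lambda^+&=\int_0^\infty\bigl(a_-(xu)^{-\alpha}+O((xu)^{-\beta})\bigr)\frac{du}{1+u},\label{eLp}\\
\E_\infty\Lambda^-&=\int_0^{1-1/x}\bigl(a_+x^{-\alpha}(u^{-\alpha}-1)+O((xu)^{-\beta})\bigr)\frac{du}{1-u},\label{eLm}
\end{align}
where the two brackets are $P_\infty(Z<-xu)$ and $P_\infty(xu<Z<\delta)$. Passing to $P_\delta$ multiplies each expectation by $1+O(x^{-\alpha})$. Hence
\begin{gather}\label{emu}
\E_\delta\Lambda=\mu x^{-\alpha}+O(x^{-\beta}\ln x),\qquad\mu=a_-\Gamma(\alpha)\Gamma(1-\alpha)-a_+\chi_\alpha.
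\end{gather}
Condition (\ref{ecrit}) says that $\mu>0$.

If $\mu\le0$, take $f(\delta)=\sqrt{\ln(1+\delta)}$. Its increment $\zeta$ satisfies $2f(\delta)\zeta=\Lambda-\zeta^2$, and
\[
\E_\delta\zeta^2\ge\frac{P_\delta(\Lambda\ge1)}{4(1+\ln x)}\gtrsim\frac{x^{-\alpha}}{\ln x}.
\]
This dominates the error in (\ref{emu}), so Theorem~\ref{tdrift}.2 applies.

If $\mu>0$, put $\nu_0=(\beta-\alpha)/2$. Integrate the bracket in (\ref{eLp}) against the derivative of $\ln^2(1+u)$, and the bracket in (\ref{eLm}) against the derivative of $(1-u)^{-\nu_0}\ln^2(1-u)$. This yields
\[
\E_\delta[\Lambda^2e^{\nu_0\Lambda^-}]=O(x^{-\alpha}+x^{\nu_0-\beta}\ln^2x)=O(x^{-\alpha}).
\]
For $0<\nu\le\nu_0$, we have $e^{-\nu\Lambda}\le1-\nu\Lambda+\nu^2\Lambda^2e^{\nu_0\Lambda^-}$. By (\ref{emu}), a small fixed $\nu$ gives $\E_\delta e^{-\nu\Lambda}\le1$ for all large $\delta$. Theorem~\ref{tdrift}.3 applies to $f(\delta)=(1+\delta)^{-\nu}$. \qed
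\end{enumerate}
\end{proof}

In the examples, both marginals are the same symmetric $\alpha$-stable distribution, with $\alpha\le1$.

\begin{example}
The Clayton copulas have $\psi(z)=(1+z)^{-1/\vartheta}$ with $\vartheta>0$. Splitting (\ref{eKpsi}) at $y=z$ gives
\[
K(\psi(z))\asymp z^{-1-1/\vartheta}\int_0^z(1+y)^{-(\lambda-1)/\vartheta}dy+z^{-\lambda/\vartheta}.
\]
Thus $K(v)$ has the order $v^{1+\vartheta}$, $v^\lambda\ln(1/v)$ or $v^\lambda$, according as $\vartheta$ is below, equal to or above $\lambda-1$. The chain is ergodic for every $\vartheta$, and for $\alpha<1$,
\begin{gather}
\rho_t(\delta)\asymp\begin{cases}t^{-\vartheta}&\text{if }\vartheta<\lambda-1,\\ t^{1-\lambda}\ln t&\text{if }\vartheta=\lambda-1,\\ t^{1-\lambda}&\text{if }\vartheta>\lambda-1.\end{cases}
\end{gather}
In the last case $\rho_t(\delta)\asymp t\,g(t)^\lambda$ holds for $\alpha=1$ as well, so the lower bound (\ref{elow}) is attained for every $\alpha$, $\lambda$ and $n$.

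Faster convergence of the chain comes with slower optimization. As long as $1+\vartheta<\min\{\lambda,1/\alpha\}$, Proposition~\ref{p3} gives $[X_t]_1=t^{1/(\alpha(1+\vartheta))+o(1)}$ a.s. For $\vartheta>\lambda-1$ and $\alpha\lambda<1$, it gives $\liminf_t[X_t]_1=-\infty$ a.s.

By contrast, the Frank generators $\psi(z)=-\frac1\vartheta\ln(1-(1-e^{-\vartheta})e^{-z})$, $\vartheta>0$, satisfy $\psi'/\psi\to-1$. Both integrals in (\ref{eL2}) diverge, so a Frank copula never gives an ergodic chain, however strong the dependence.
\end{example}

\begin{example}
The Gumbel copulas of \cite{HC} have $\psi(z)=\exp(-z^{1/\vartheta})$ with $\vartheta\ge1$. Proposition~\ref{p4}.2 gives
\begin{gather}
K(v)\asymp v\,(\ln(1/v))^{1-\vartheta}.
\end{gather}
Propositions~\ref{p2} and~\ref{p4}.3 now classify the distance chain for all $\lambda\ge2$ and all $n$. The ergodic entries of the table show the exact order of $\rho_t(\delta)$.
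\begin{center}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{c|c|c}
 & $\alpha<1$ & $\alpha=1$ (Cauchy)\\ \hline
$\vartheta=1$ & transient under (\ref{ecrit}), else null recurrent & null recurrent\\
$1<\vartheta\le2$ & null recurrent & ergodic, $(\ln t)^{1-\vartheta}$\\
$\vartheta>2$ & ergodic, $(\ln t)^{2-\vartheta}$ & ergodic, $(\ln t)^{1-\vartheta}$
\end{tabular}
\end{center}
Both alternatives in the first entry occur. For $\alpha=\frac12$, for instance, $\chi_\alpha=2\ln2$, and (\ref{ecrit}) reads $\lambda\sqrt{n_1/n_2}<1.266\ldots$ Throughout the column $\alpha<1$, the fitness is $t^{1/\alpha+o(1)}$ a.s., and it is $o(t^{1/\alpha})$ a.s.\ exactly when $\vartheta>2$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AFV} Andrieu, C., Fort, G., Vihola, M.: Quantitative convergence rates for sub-geometric Markov chains. arXiv:1309.0622 (2013)

\bibitem{BGT} Bingham, N.H., Goldie, C.M., Teugels, J.L.: Regular Variation. Cambridge University Press (1987)

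\bibitem{BBC} Bogdan, K., Burdzy, K., Chen, Z.Q.: Censored stable processes. Probab. Theory Related Fields \textbf{127} (2003) 89--152

\bibitem{CAH} Chotard, A., Auger, A., Hansen, N.: Markov chain analysis of evolution strategies on a linear constraint optimization problem. arXiv:1404.3023 (2014)

\bibitem{CH} Chotard, A., Hole\v na, M.: A generalized Markov-chain modelling approach to $(1,\lambda)$-ES linear optimization: Technical report. arXiv:1406.4619 (2014)

\bibitem{Er} Erickson, K.B.: The strong law of large numbers when the mean is undefined. Trans. Amer. Math. Soc. \textbf{185} (1973) 371--381

\bibitem{Fe} Feller, W.: An Introduction to Probability Theory and Its Applications, Vol.~II, 2nd edn. Wiley (1971)

\bibitem{GMPW} Georgiou, N., Menshikov, M.V., Petritis, D., Wade, A.R.: Markov chains with heavy-tailed increments and asymptotically zero drift. Electron. J. Probab. \textbf{24} (2019), no.~62; arXiv:1806.07166

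\bibitem{HJ} Hoffmann-J\o rgensen, J.: Sums of independent Banach space valued random variables. Studia Math. \textbf{52} (1974) 159--186

\bibitem{HC} Hole\v na, M., Chotard, A.: A generalized Markov-chain modelling approach to $(1,\lambda)$-ES linear optimization. arXiv:1311.5244 (2013)

\bibitem{HMMW} Hryniv, O., MacPhee, I.M., Menshikov, M.V., Wade, A.R.: Non-homogeneous random walks with non-integrable increments and heavy-tailed random walks on strips. Electron. J. Probab. \textbf{17} (2012), no.~59

\bibitem{JR} Jarner, S.F., Roberts, G.O.: Polynomial convergence rates of Markov chains. Ann. Appl. Probab. \textbf{12} (2002) 224--247

\bibitem{MN} McNeil, A.J., Ne\v slehov\'a, J.: Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. Ann. Statist. \textbf{37} (2009) 3059--3097

\bibitem{MPW} Menshikov, M.V., Petritis, D., Wade, A.R.: Heavy-tailed random walks on complexes of half-lines. arXiv:1610.00881 (2016)

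\bibitem{MT} Meyn, S.P., Tweedie, R.L.: Markov Chains and Stochastic Stability. Springer (1993)

\bibitem{dN} de Nobel, J., Vermetten, D., Wang, H., Kononova, A.V., Rudolph, G., B\"ack, T.: Abnormal mutations: Evolution strategies don't require Gaussianity. arXiv:2502.03148 (2025)

\bibitem{YL} Yao, X., Liu, Y.: Fast evolution strategies. Control and Cybernetics \textbf{26} (1997) 467--496

\end{thebibliography}

\end{document}
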